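\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\TV}{\mathrm{TV}}

\title{Regression estimators for the tail index\\ under Gaussian long-range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the tail index in the Hall model with known second order exponent $\beta$, when the observations are an unknown increasing function of jointly Gaussian standard normal variables. Under long memory, estimators of Hill type can lose a power of $n$ against the optimal rate $n^{-\beta/(2\beta+1)}$ for independent data. We show that regression on a truncated Hermite series removes this loss. For every $\varepsilon>0$, a single estimator attains the rate $n^{-\beta/(2\beta+1)+\varepsilon}$ over a given Hall class whenever the correlations tend to zero, however slowly. For polynomially decaying correlations we find the exact minimax rate, which is the rate for independent data times an integer power of $\log n$. For general correlation matrices this power grows without bound as the memory gets stronger. For stationary sequences whose correlation function has square summable increments it is $0$, $1$ or $3$.

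\medskip\noindent
\emph{Keywords:} tail index, regression estimators, Hall model, long memory, Hermite expansion, minimax rate.
\end{abstract}

\section{Introduction and main results}

Let $Z=(Z_1,\ldots,Z_n)$ be a Gaussian vector with standard normal coordinates and correlations $r_{ij}$, and let $\varphi$ and $\Phi=1-\bPhi$ be the standard normal density and distribution function. We observe
\[X_i=Q(\Phi(Z_i)),\qquad i=1,\ldots,n,\]
where $Q$ is the quantile function of a continuous distribution. Both $Q$ and the $r_{ij}$ are unknown. The order statistics are $X_{1,n}\le\cdots\le X_{n,n}$. For fixed $\beta>0$ and $M\ge2$, let $\mathcal H$ be the class of all such $Q$ satisfying
\begin{equation}\label{hall}
|\log Q(1-s)+\alpha\log s-\theta|\le Ms^\beta,\qquad 0<s\le 1/M,
\end{equation}
for some $\alpha\in[1/M,M]$ and $\theta\in[-M,M]$. This is a uniform version of the model of \citet{Hall}, and $\alpha$ is the tail index.

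For independent observations, \citet{HW} proved that the best possible rate for estimating $\alpha$ in such a model is
\[\delta_n:=n^{-\beta/(2\beta+1)}.\]
The estimator of \citet{Hill} attains it. Sharper risk bounds were given by \citet{Drees}, and adaptation to $\beta$ was studied by \citet{CK}. \citet{Hsing} extended the theory of Hill's estimator to weakly dependent sequences.

Under long memory, the available results describe the limiting behaviour of particular statistics; see \citet{BDS} and \citet{SOS} for linear processes. In stochastic volatility models, where the heavy tail comes from an independent noise factor, \citet{KS} found that long memory need not affect Hill's estimator. In the present model it does. Correlations of order $k^{-D}$ at lag $k$ can force an error of order $n^{-D/2}(\log n)^{-1/2}$, whatever the sample fraction (Section 2). The question is whether such a loss is unavoidable. We know of no earlier minimax result for the tail index under long memory.

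Following \citet{HM}, \citet{AV} estimate $\alpha$ by regressing the logarithm of the empirical quantile function $Q_n$ on $-\log s$ and finitely many cosines. They work with independent data and assume that the logarithm of the slowly varying part of $Q$ is a truncated orthogonal series. Our starting point is that long memory produces such a series by itself, with random coefficients. For $\gamma\in\R^m$ put
\[G_\gamma(z):=\bPhi(z)+\varphi(z)\sum_{l=1}^m\gamma_lH_{l-1}(z),\qquad
\gamma_l^*:=\frac1{n\,l!}\sum_{i=1}^nH_l(Z_i),\]
where the $H_l$ are the monic Hermite polynomials. The empirical tail function of the $Z_i$ is close to $G_{\gamma^*}$; this is the expansion behind the reduction principle of \citet{DT}. A formal inversion gives
\[\log Q_n(1-s)\approx-\alpha\log s+\theta+\alpha\sum_{l=1}^m\gamma^*_l\,\frac{\varphi(z)H_{l-1}(z)}s,\qquad z=\Phi^{-1}(1-s).\]
We therefore treat the $\gamma_l^*$ as unknown regression coefficients. Such coefficients have been estimated in multiple testing \citep{Efron,SS}, where the data are observed on the Gaussian scale. Here that scale is unknown, and the difficulty is that the regressors are almost collinear with $-\log s$. Indeed, $-\log s=z^2/2+\log z+O(1)$, and the series can absorb the leading term. The index must then be recovered from the term $\log z$.

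To avoid the inversion, we fit the tail function directly. Set
\[\Lambda:=-\log\bPhi,\qquad z(t):=\Lambda^{-1}(t),\qquad S_n(y):=n^{-1}\#\{i:X_i>e^y\}.\]
For a bounded interval $J\subset(0,\infty)$, $a>0$, $b\in\R$ and $\gamma\in\R^m$, define the weighted residual norm
\[d_J(a,b,\gamma):=\int_Je^t\,\big|S_n(at+b)-G_\gamma(z(t))\big|\,dt .\]
All our estimators of $(\alpha,\theta)$ are pairs $(a,b)$ that make this norm small.

We consider the following conditions on the dependence. In them, $\rho_j\downarrow0$, $0<D<1$ and $K\ge2$ are fixed.

\bigskip\noindent
$(C_\rho)$ For all $i$ and $j$, the $j$th largest of $|r_{i1}|,\ldots,|r_{in}|$ is at most $\rho_j$.\\[3pt]
$(C_D)$ Condition $(C_\rho)$ holds with $\rho_j=Kj^{-D}$.\\[3pt]
$(S_D)$ $Z$ is a segment of a stationary Gaussian sequence whose correlation function satisfies $|r(k)|\le Kk^{-D}$ for $k\ge1$ and $\sum_{k\ge0}(r(k+1)-r(k))^2\le K$.

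\bigskip
Every stationary Gaussian sequence with $r(k)\to0$ satisfies $(C_\rho)$ for some $\rho$. Conditions $(C_\rho)$ and $(C_D)$ do not refer to an ordering of the observations, so they also cover spatial and network data. Condition $(S_D)$ holds, for suitable $K$, for fractional Gaussian noise and fractional ARIMA sequences. It implies $(C_D)$ with $3K$ in place of $K$.

Our first result says that the exponent of Hall and Welsh survives arbitrarily slow decay of the correlations. The estimator fits $d_J$ on a geometric sequence of windows $J$, with a number of Hermite terms proportional to $\min J$. It is specified in the proof.

\begin{thm}\label{t1}
For every $\varepsilon>0$ there are estimators $\widehat\alpha_n,\widehat\theta_n$, constructed using only $\beta$, $M$ and $\varepsilon$, such that for every sequence $\rho_j\downarrow0$
\[\sup\Prob\big(|\widehat\alpha_n-\alpha|+|\widehat\theta_n-\theta|>n^{\varepsilon}\delta_n\big)\to0 .\]
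The supremum is over all $Q\in\mathcal H$ and all correlation matrices satisfying $(C_\rho)$.
\end{thm}

For polynomial decay we determine the exact cost of dependence. Put
\[\nu:=\frac{2\beta}{2\beta+1},\qquad \nu':=\frac{1+\nu}2,\qquad t_n:=\frac{\log n}{2\beta+1},\qquad J_n:=[t_n,t_n+1],\]
take $m=\lceil1/D\rceil$, and let
\[\Gamma_n:=\big\{\gamma\in\R^m:\ |\gamma_l|<n^{-\min(lD,\nu')/2}\sqrt{\log n},\ l=1,\ldots,m\big\}.\]
Let $\widehat\alpha_n^{(R)}$ be the first coordinate of a triple that minimizes $d_{J_n}(a,b,\gamma)$, to within $\delta_n$, over $a>0$, $b\in\R$ and $\gamma\in\Gamma_n$. For measurability we always take the first suitable rational point in a fixed enumeration.

We call $\psi_n$ the \emph{minimax rate} of a model if some estimator has error $O_P(\psi_n)$ uniformly over the model, and for some $c>0$
\[\liminf_{n\to\infty}\ \inf_{\widetilde\alpha_n}\ \sup\Prob\big(|\widetilde\alpha_n-\alpha|\ge c\psi_n\big)\ge1/3 .\]
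Here the infimum is over all estimators and the supremum is over the model. Let $p$ be the largest integer with $pD<\nu$, and set
\[\lambda_0:=0,\qquad\lambda_1:=1,\qquad\lambda_q:=q+1\quad(q\ge2).\]

\begin{thm}\label{t2}
In the model given by $Q\in\mathcal H$ and $(C_D)$, the minimax rate is $\delta_n(\log n)^{\lambda_p}$. It is attained by $\widehat\alpha_n^{(R)}$.
\end{thm}

For a stationary sequence, the order of the observations carries further information. Let $k_i$ be the rank of $X_i$ counted from the top. For large $n$ and $\gamma\in\Gamma_n$, the equation $G_\gamma(z)=k_i/(n+1)$ has a unique solution $\widehat Z_i(\gamma)$ in $[-\log n,\log n]$. For $v\in\R^n$, let $V_j(v)$ be the empirical covariance of $(v_i+v_{i+1})^j$ and $(v_{i+1}-v_i)^2$ over $1\le i<n$. Define $\widehat\alpha_n^{(S)}$ in the same way as $\widehat\alpha_n^{(R)}$, with the additional constraints
\begin{equation}\label{constr}
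\big|V_j(\widehat Z(\gamma))\big|<n^{-\nu'/2},\qquad 1\le j\le m-2 .
\end{equation}
If they cannot be met, put $\widehat\alpha_n^{(S)}=1$.

\begin{thm}\label{t3}
In the model given by $Q\in\mathcal H$ and $(S_D)$, the minimax rate is
\[\begin{cases}\delta_n,&\text{if } D\ge\nu,\\ \delta_n\log n,&\text{if }\nu/2\le D<\nu,\\ \delta_n(\log n)^3,&\text{if } D<\nu/2 .\end{cases}\]
It is attained by $\widehat\alpha_n^{(S)}$.
\end{thm}

The estimators in Theorems \ref{t2} and \ref{t3} use $\beta$ and $D$. All proofs are given in Section 3.

\section{Comparison results}

We say that an estimator is of \emph{Hill type} if it equals $\sum_{j<n}c_{j,n}(\log X_{j+1,n}-\log X_{j,n})$ with nonrandom $c_{j,n}\ge0$. Examples are Hill's estimator with any nonrandom sample fraction, and the weighted least squares slope of the Pareto quantile plot with nonrandom nonnegative weights. By \emph{fractional noise} we mean the Gaussian ARIMA$(0,d,0)$ sequence with variance one and $d=(1-D)/2$. Part (i) below shows that estimators of Hill type lose a power of $n$ when $D<\nu$. Part (ii) shows that a bound on pairwise dependence alone, without the Gaussian structure, would not give our theorems.

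\begin{prop}\label{p1}
(i) Let $Z$ be fractional noise and $Q(1-s)=s^{-\alpha}$. There is a $c>0$ such that every estimator $\widetilde\alpha_n$ of Hill type satisfies
\[\liminf_{n\to\infty}\Prob\big(|\widetilde\alpha_n-\alpha|\ge c\,n^{-D/2}(\log n)^{-1/2}\big)\ge1/3 .\]
(ii) Consider all random vectors $(X_1,\ldots,X_n)$ with a common marginal quantile function in $\mathcal H$ such that the maximal correlation of $X_i$ and $X_j$ is at most $n^{-D}$ for $i\ne j$. There is a $c>0$ such that, for large $n$, every estimator has error at least $c\,n^{-D\beta/(2\beta+1)}$ with probability at least $1/4$ under one of them.
\end{prop}

Table \ref{tab} illustrates the results for $\beta=1$. The comparison is asymptotic. The logarithmic factors are substantial at usual sample sizes, and we make no claim about finite sample performance.

\begin{table}[h]
\centering
\caption{Orders of the maximal estimation error for $\beta=1$.}\label{tab}
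\medskip
\begin{tabular}{c|ccc}
\hline
$D$&Hill type, lower bound&minimax under $(S_D)$&minimax under $(C_D)$\\ \hline
0.8&$n^{-1/3}$&$n^{-1/3}$&$n^{-1/3}$\\
0.5&$n^{-0.25}(\log n)^{-1/2}$&$n^{-1/3}\log n$&$n^{-1/3}\log n$\\
0.3&$n^{-0.15}(\log n)^{-1/2}$&$n^{-1/3}(\log n)^3$&$n^{-1/3}(\log n)^3$\\
0.2&$n^{-0.1}(\log n)^{-1/2}$&$n^{-1/3}(\log n)^3$&$n^{-1/3}(\log n)^4$\\
0.1&$n^{-0.05}(\log n)^{-1/2}$&$n^{-1/3}(\log n)^3$&$n^{-1/3}(\log n)^7$\\ \hline
\end{tabular}
\end{table}

\section{Proofs}

The positive constants $C$ and $c$ may change from line to line. They depend only on the fixed parameters, and all $O_P$ and $o_P$ statements are uniform over the model. We write $z_n:=z(t_n)$, so that
\[z_n^2\asymp\log n,\qquad \delta_n=n^{-\nu/2}=e^{-\beta t_n}=e^{t_n/2}n^{-1/2}.\]

We need some standard facts on Mills' ratio $R:=\bPhi/\varphi=1/\Lambda'$; see \citet{Olver}. On the real line $0<\Lambda''<1$, and $z<\Lambda'(z)\le z+1$ for $z\ge0$. The function $R(z)=\int_0^\infty e^{-zx-x^2/2}dx$ is entire, is bounded for $\operatorname{Re}z\ge0$, and satisfies $R'=zR-1$. Moreover,
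\begin{equation}\label{mills}
|R(z)-R_k(z)|\le\frac{(2k-1)!!}{z^{2k+1}}\quad(z>0),\qquad R_k(z):=\sum_{j<k}\frac{(-1)^j(2j-1)!!}{z^{2j+1}} .
\end{equation}
In the sector $|\arg z|\le\pi/4$ we have $\Lambda(z)=z^2/2+\log z+\log\sqrt{2\pi}+O(|z|^{-2})$. By Cauchy's estimates, $\Lambda''(z)\to1$ and $\Lambda^{(j)}(z)\sim(-1)^{j-1}(j-1)!\,z^{-j}$ for $j\ge3$, as $z\to+\infty$. Hence
\begin{equation}\label{lam}
z_n^{q+1}/|\Lambda^{(q+1)}(z_n)|\asymp z_n^{2\lambda_q}\asymp(\log n)^{\lambda_q},\qquad q\ge0 .
\end{equation}

\subsection{The regression residuals}

Set $\bar r_l:=n^{-2}\sum_{i,j}|r_{ij}|^l$ and $e_m(z):=n^{-1}\#\{i:Z_i>z\}-G_{\gamma^*}(z)$, where $\gamma^*\in\R^m$.

\begin{lem}\label{noise}
For every $m\ge0$, $l\ge1$ and $z\in\R$,
\begin{equation}\label{var}
\E\gamma_l^{*2}\le\bar r_l,\qquad \E e_m(z)^2\le\Phi(z)\bPhi(z)\,\bar r_{m+1}.
\end{equation}
For $t\ge t_*:=\log M+M^2$ we have $|e^t\,\E S_n(\alpha t+\theta)-1|\le Ce^{-\beta t}$, and for $J\subset[t_*,\infty)$,
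\begin{equation}\label{dstar}
\E\, d_J(\alpha,\theta,\gamma^*)\le\int_J\big(Ce^{-\beta t}+e^{t/2}\bar r_{m+1}^{1/2}\big)\,dt .
\end{equation}
Here $C$ depends only on $\beta$ and $M$.
\end{lem}

\begin{proof}
In $L^2$ we have $1\{Z_i>z\}=\bPhi(z)+\sum_{l\ge1}\varphi(z)H_{l-1}(z)H_l(Z_i)/l!$. Also $\E H_k(Z_i)H_l(Z_j)$ equals $l!\,r_{ij}^l$ if $k=l$, and zero otherwise. Since $\sum_{l\ge1}\varphi^2H_{l-1}^2/l!=\Phi\bPhi$, this gives (\ref{var}).

The variables $T_i=\Lambda(Z_i)$ are standard exponential. Let $t\ge t_*$. If exactly one of the events $\{X_i>e^{\alpha t+\theta}\}$ and $\{T_i>t\}$ occurs, then (\ref{hall}) yields $|T_i-t|\le M^2e^{-\beta T_i}$. This implies $|T_i-t|\le Ce^{-\beta t}$, which has probability at most $Ce^{-(1+\beta)t}$. The remaining assertions follow from this and (\ref{var}).
\end{proof}

For a candidate $(a,b,\gamma)$ we use the notation
\begin{gather*}
\Delta_1:=a/\alpha-1,\qquad\Delta_0:=(b-\theta)/\alpha,\qquad\ell(t):=\Delta_1t+\Delta_0,\\
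x_l:=\gamma_l-\gamma_l^*,\qquad\xi:=\sum_{l=1}^mx_lH_{l-1},\qquad P_\gamma:=1+\sum_{l=1}^m\gamma_lH_l .
\end{gather*}
Thus $at+b=\alpha(t+\ell(t))+\theta$ and $G_\gamma'=-\varphi P_\gamma$. In integrals with respect to $t$, functions of $z$ are evaluated at $z(t)$. We write $J^+:=J+[-1,1]$ and, for a polynomial $P$,
\[\Pi_J(P):=\max\Big\{1,\ \sup_{z(J^+)}(|P|+|P'|)\Big\}.\]

\begin{lem}\label{crude}
Let $J=[T,T+1]$ with $T\ge1$, and let $0<\eta\le10^{-4}$. If both $d_J(a,b,0)$ and $d_J(\alpha,\theta,0)$ are at most $\eta$, then $|\Delta_0|+|\Delta_1|\le CT\sqrt\eta$.
\end{lem}

\begin{proof}
Put $u=3\sqrt\eta$ and let $t\in[T+u,T+1-u]$. If $e^tS_n(at+b)\ge e^u$, then by monotonicity of $S_n$ the interval $[t-u,t]$ contributes at least $u^2/2>\eta$ to $d_J(a,b,0)$. If $e^tS_n(at+b)\le e^{-u}$, then $[t,t+u]$ contributes at least $u^2/3>\eta$. Hence $|\log S_n(at+b)+t|<u$, and the same holds for $(\alpha,\theta)$. For $t\in[T+3u,T+1-3u]$ we obtain
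\[S_n(\alpha(t+2u)+\theta)<S_n(at+b)<S_n(\alpha(t-2u)+\theta).\]
So $|\ell|<2u$ on this interval, which proves the lemma.
\end{proof}

\begin{lem}\label{linear}
Let $J\subset[t_*,\infty)$, $|\Delta_1|\le1/2$ and $\sup_J|\ell|\le1$. Then
\[\int_J|\ell P_{\gamma^*}+\Lambda'\xi|\,dt\le d_J(a,b,\gamma)+6\,d_{J^+}(\alpha,\theta,\gamma^*)+2|J|\,\Pi_J(P_{\gamma^*})\sup_J\ell^2 .\]
\end{lem}

\begin{proof}
Write $g(t)=G_{\gamma^*}(z(t))$. The substitution $t\mapsto t+\ell(t)$ gives
\[\int_Je^t|S_n(at+b)-g(t+\ell(t))|\,dt\le2e\,d_{J^+}(\alpha,\theta,\gamma^*).\]
We have $g'=-e^{-t}P_{\gamma^*}$, $g''=e^{-t}(P_{\gamma^*}-P_{\gamma^*}'/\Lambda')$ and $e^t(G_\gamma-g)=\Lambda'\xi$. By Taylor's formula, $e^t\{G_\gamma(z(t))-g(t+\ell(t))\}$ differs from $\ell P_{\gamma^*}+\Lambda'\xi$ by at most $2\ell^2\Pi_J(P_{\gamma^*})$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

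The main point is that a change of $(\alpha,\theta)$ cannot be imitated closely by a change of the Hermite coefficients, even if their number grows and $P_{\gamma^*}$ is far from~$1$.

\begin{lem}\label{stable}
For all $\mu\in(0,1]$ and $\tau>0$ there are $\kappa>0$ and $T_*$ with the following property. Let $T\ge T_*$ and $J=[T,(1+\mu)T]$. Let $P$ and $\xi$ be real polynomials of degree at most $\kappa T$ with $\int P\varphi=1$. Then, for all real $\Delta_0$ and $\Delta_1$,
\[\int_J|\ell P+\Lambda'\xi|\,dt\ge e^{-\tau T}\,\Pi_J(P)\,(|\Delta_0|+|\Delta_1|).\]
\end{lem}

\begin{proof}
Otherwise there is a sequence of counterexamples with $|\Delta_0|+|\Delta_1|=1$, $T\to\infty$ and degrees at most $m$, where $1\le m=o(T)$. Put $z_0=z(T)\sim\sqrt{2T}$ and $I=z(J)$. Eventually $[z_0,(1+\mu/3)z_0]\subset I\subset[z_0,2z_0]$. We call a quantity \emph{moderate} if it is at most $e^{o(T)}$ in modulus, and \emph{negligible} if it is $O(e^{-cT})$ for some $c>0$.

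We use two classical tools. First, by the inequalities of Nikolskii and Bernstein \citep{BE}, a polynomial $f$ of degree at most $m$ satisfies
\begin{equation}\label{poly}
\max_I|f|\le\frac{Cm^2}{|I|}\int_I|f|,\qquad |f(z)|\le C^m(1+|z|/z_0)^m\max_I|f|\quad(z\in\mathbb C).
\end{equation}
Second, suppose that a sequence of holomorphic functions on a fixed domain is uniformly moderate and has negligible $L^1$ norm on a fixed segment in the domain. Then the functions and their derivatives are uniformly negligible on compact subsets. Indeed, the derivatives are moderate near the segment, so the functions are uniformly negligible on it, and the two-constant theorem \citep{Ransford} applies. We refer to this as \emph{propagation}.

By (\ref{poly}), both $1=\int P\varphi$ and $\Pi_J(P)$ are at most $e^{o(T)}\max_I|P|$. We divide $P$ and $\xi$ by $\max_I|P|$. Then $\max_I|P|=1$, and
\[W:=(\Delta_1\Lambda+\Delta_0)RP+\xi\]
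has negligible $L^1$ norm on $I$. In particular $\int_I|\xi|$ is moderate. By (\ref{poly}), $P$, $\xi$ and their derivatives are moderate on the disc $|z|\le4z_0$.

First we show that $\Delta_1$ is negligible. Let $k=\lfloor z_0^2/100\rfloor$. By (\ref{mills}), $R-R_k$ is negligible on $I$. For $|z|\ge z_0/2$, consecutive terms of $R_k$ have ratio at most $0.08$ in modulus, so $|zR_k(z)-1|\le2|z|^{-2}$. Therefore
\[\Lambda_*(z):=z^2/2+\log z+\log\sqrt{2\pi}-\log(zR_k(z))\]
is a holomorphic function of $\zeta=\log(z/z_0)$ on the rectangle $-\log2<\operatorname{Re}\zeta<\log4$, $|\operatorname{Im}\zeta|<7$. It is moderate there, and it differs negligibly from $\Lambda$ on $I$. By propagation,
\[(\Delta_1\Lambda_*+\Delta_0)R_kP+\xi\]
is negligible on compact subsets of the rectangle. When $\zeta$ is replaced by $\zeta+2\pi i$, the term $\log z$ increases by $2\pi i$ and everything else is unchanged. So $\Delta_1R_kP$ is uniformly negligible on $I$. Evaluating at a point where $|P|=1$, we see that $\Delta_1$ is negligible.

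It follows that $|\Delta_0|\to1$ and that $W_0:=\Delta_0RP+\xi$ has negligible $L^1$ norm on $I$. By propagation in the variable $z/z_0$ on the right half of the disc, $W_0$ and $W_0'$ are negligible on $I$. We now eliminate $R$, as in Siegel's method in transcendence theory. Since $R'=zR-1$,
\[Y:=PW_0'-(P'+zP)W_0=P\xi'-P'\xi-zP\xi-\Delta_0P^2\]
is a polynomial. It is moderate for $|z|\le4z_0$ and negligible on $I$, hence negligible for $|z|\le2z_0$. Moreover,
\begin{equation}\label{wron}
\Delta_0\varphi=(\varphi\xi/P)'-\varphi Y/P^2 .
\end{equation}

We claim that for some $y\in[0,\sqrt m]$ the function $1/P$ is moderate on the segment $L_y=[-z_0+iy,z_0+iy]$. Let $z_1\in I$ satisfy $|P(z_1)|=1$, and let $w$ be a zero of $P$. For $z\in L_y$, the ratio $|z-w|/|z_1-w|$ is at least $|y-\operatorname{Im}w|/(10z_0)$ if $|w|\le8z_0$, and at least $1/2$ otherwise. The mean of $\log|y-\operatorname{Im}w|$ over $y\in[0,\sqrt m]$ is at least $\log(\sqrt m/(2e))$. Hence for some $y$ we have, on $L_y$,
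\[|P|\ge\big(\sqrt m/(20ez_0)\big)^m=e^{-o(T)},\]
because $m=o(z_0^2)$. This proves the claim.

Finally, integrate (\ref{wron}) along $L_y$. We have $|\varphi(x+iy)|\le\varphi(x)e^{m/2}$, so the integral of the right side is negligible. The integral of $\varphi$ over $L_y$ tends to $1$. Thus $\Delta_0\to0$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}.]
Choose $\mu\in(0,1]$ and $\tau\in(0,\beta/9]$ such that
\[\frac{\beta-3\tau}{(1+\mu)^2(2\beta+1)}>\frac\beta{2\beta+1}-\varepsilon,\]
and take $\kappa$ from Lemma \ref{stable}. Let $T_0$ be a large constant depending only on $\beta$, $M$ and $\varepsilon$. Put
\[T_j=(1+\mu)^jT_0,\qquad J^{(j)}=[T_j,T_{j+1}],\qquad m_j=\lfloor\kappa T_j\rfloor,\qquad\eta_j=e^{-(\beta-\tau)T_j},\]
and let $j_n$ be the largest $j$ with $T_{j+1}\le t_n$. Call $(a,b)\in(0,\infty)\times\R$ admissible if
\[d_{[T_0,T_0+1]}(a,b,0)<\eta_0\qquad\text{and}\qquad\inf_{\gamma\in\R^{m_j}}d_{J^{(j)}}(a,b,\gamma)<\eta_j\quad(0\le j\le j_n).\]
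The admissible set is open. The estimator $(\widehat\alpha_n,\widehat\theta_n)$ is the first admissible rational pair, or $(1,0)$ if there is none.

Write $d_j^*$ for $d_{(J^{(j)})^+}(\alpha,\theta,\gamma^*)$ with $\gamma^*\in\R^{m_j}$. Let $E_n$ be the event that $d_{[T_0,T_0+1]}(\alpha,\theta,0)<\eta_0$ and $d_j^*<\eta_j$ for all $j\le j_n$. We show that $\Prob(E_n)\to1$.

Under $(C_\rho)$ we have $\bar r_l\le k/n+\rho_k^l$ for all $k$ and $l$. In particular $\bar r_1\to0$. By (\ref{var}), each $\gamma_l^*$ and $S_n(y)-\E S_n(y)$ tend to zero in $L^2$, uniformly in $y$. So for fixed $j$, Lemma \ref{noise} gives $d_j^*\le Ce^{-\beta T_j}+o_P(1)$, where $C$ depends only on $\beta$ and $M$. As $T_0$ is large, $\Prob(d_j^*<\eta_j)\to1$. The condition on $[T_0,T_0+1]$ is treated in the same way.

Next choose $k$ with $\rho_k^\kappa\le e^{-2\beta-2}$. On $(J^{(j)})^+$ we have $t\le\min(2T_j,t_n)+1$, and so
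\[e^{t/2}\bar r_{m_j+1}^{1/2}\le e^{t/2}\big(\sqrt{k/n}+e^{-(\beta+1)T_j}\big)\le C\sqrt k\,e^{-\beta T_j}.\]
By (\ref{dstar}) and Markov's inequality, $\Prob(d_j^*\ge\eta_j)\le C\sqrt k\,T_je^{-\tau T_j}$. This bound is summable in $j$ and does not depend on $n$. Together with the result for fixed $j$, it proves that $\Prob(E_n)\to1$ uniformly.

On $E_n$ the true pair is admissible. Let $(a,b)$ be any admissible pair and put $N=|\Delta_0|+|\Delta_1|$. By Lemma \ref{crude}, $N\le CT_0\sqrt{\eta_0}\le e^{-3\tau T_0}$. Suppose that $N\le e^{-3\tau T_j}$ for some $j\le j_n$. Then $|\ell|\le2T_jN\le1$ on $J^{(j)}$. With $\Pi=\Pi_{J^{(j)}}(P_{\gamma^*})\ge1$, Lemmas \ref{linear} and \ref{stable} give
\[e^{-\tau T_j}\Pi N\le7\eta_j+8T_j^3\,\Pi N^2 .\]
Since $T_0$ is large, the last term is at most half of the left side. Hence
\[N\le14e^{-(\beta-2\tau)T_j}\le e^{-(\beta-3\tau)T_j}\le e^{-3\tau T_{j+1}}.\]
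By induction, $N\le\exp\{-(\beta-3\tau)T_{j_n}\}$. Since $T_{j_n}>t_n/(1+\mu)^2$ and $|a-\alpha|+|b-\theta|\le MN$, the theorem follows.
\end{proof}

\subsection{The upper bounds in Theorems \ref{t2} and \ref{t3}}

From now on $m$ is fixed. For real $\Delta_0,\Delta_1,x_1,\ldots,x_m$ define
\begin{equation}\label{UPsi}
U:=\Delta_1(\Lambda-1)+\Delta_0+\sum_{l=1}^mx_lH_l,\qquad\Psi:=\Delta_1\Lambda+\Delta_0+\Lambda'\xi .
\end{equation}
Direct integration gives
\begin{equation}\label{cond}
\Psi(z)=\E\big(U(Z_1)\mid Z_1>z\big),\qquad \Psi'=\Lambda'(\Psi-U).
\end{equation}

\begin{lem}\label{fixed}
For fixed $m\ge1$ and large $n$,
\[|U^{(j)}(z_n)|\le Cz_n^j\int_{J_n}|\Psi|\,dt,\qquad 0\le j\le m+1 .\]
\end{lem}

\begin{proof}
Put $u(y)=U(z_n+y/z_n)$. If the assertion fails, then along a subsequence we can arrange that $\max_{j\le m+1}|u^{(j)}(0)|=1$ and $\int_{J_n}|\Psi|\,dt\to0$. We have
\[u^{(m+1)}(y)=u^{(m+1)}(0)\,\Lambda^{(m+1)}(z_n+y/z_n)/\Lambda^{(m+1)}(z_n).\]
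The ratio is bounded for $y\ge0$ and tends to $1$ locally uniformly. So a further subsequence of $u$ converges on $[0,\infty)$, with a polynomial majorant, to a nonzero polynomial $u_\infty$.

Let $z=z_n+y/z_n$ with $y\ge0$ bounded. Then $\Lambda(z)-t_n\to y$ and $dt/dy\to1$. Given $Z_1>z$, the density of $z_n(Z_1-z)$ at $v$ tends to $e^{-v}$ and is at most $Ce^{-v}$. By (\ref{cond}), $\int_0^\infty u_\infty(y+v)e^{-v}dv=0$ for $0<y<1$. This is impossible, because the integral is a polynomial with the same leading term as $u_\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}, upper bound.]
Under $(C_D)$ we have $\bar r_l\le K^ln^{-1}\sum_{j\le n}j^{-lD}$. Thus $\bar r_l\le Cn^{-\min(lD,\nu')}$ for $l\le m$, and $\bar r_{m+1}\le C/n$. By Lemma \ref{noise}, $\Prob(\gamma^*\in\Gamma_n)\to1$ and $d_{J_n^+}(\alpha,\theta,\gamma^*)=O_P(\delta_n)$. The selected triple therefore satisfies $d_{J_n}(a,b,\gamma)=O_P(\delta_n)$. For this triple put
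\[N=|\Delta_0|+|\Delta_1|+\max_l|x_l|,\qquad\eta=\int_{J_n}|\Psi|\,dt .\]

Uniformly in $\gamma\in\Gamma_n$, the functions $e^tG_\gamma-1$, $P_\gamma-1$ and $P_\gamma'$ are $O(n^{-c})$ on $J_n^+$. So Lemma \ref{crude} shows that $N\le n^{-c}$ with probability tending to one. Lemma \ref{linear} then gives $\eta\le O_P(\delta_n)+n^{-c}N$.

On the other hand, apply Lemma \ref{fixed} with $j=m+1,m,\ldots,0$ in turn. This bounds $\Delta_1,x_m,\ldots,x_1,\Delta_0$ successively and yields $N\le z_n^C\eta$. It follows that
\begin{equation}\label{N}
\eta=O_P(\delta_n),\qquad N=O_P(z_n^C\delta_n).
\end{equation}
Using Lemma \ref{fixed} once more, we obtain for $0\le q<m$
\begin{equation}\label{key}
|\Delta_1\Lambda^{(q+1)}(z_n)|\le O_P(z_n^{q+1}\delta_n)+C\sum_{l=q+1}^m|x_l|\,z_n^{l-q-1}.
\end{equation}
Take $q=p$, which is less than $m$. Since $(p+1)D\ge\nu$, the definition of $\Gamma_n$ gives $|x_{p+1}|\le Cz_n\delta_n$, and $|x_l|\le\delta_nn^{-c}$ for $l\ge p+2$. So the sum in (\ref{key}) is $O(z_n\delta_n)$. By (\ref{lam}), $\Delta_1=O_P(\delta_n(\log n)^{\lambda_p})$.
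\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}, upper bound.]
We work on the event that $\gamma^*\in\Gamma_n$ and $\max_i|Z_i|\le\log n$, whose probability tends to one. For $\gamma\in\Gamma_n$ we have $P_\gamma=1+O(n^{-c})$ on $[-\log n,\log n]$, and $G_\gamma$ decreases there from $1+o(1/n)$ to $o(1/n)$. Thus $\widehat Z(\gamma)$ is well defined.

First we show that $\gamma^*$ satisfies (\ref{constr}). Put $A_i=Z_i+Z_{i+1}$, $B_i=Z_{i+1}-Z_i$ and $\sigma^2=\E B_i^2$. The variables $A_i$ and $B_i$ are independent. For a polynomial $f$ in the $Z_k$, two Gaussian integrations by parts give $\E(B_0^2-\sigma^2)f=\E\,\partial_v^2f$. Here $\partial_v$ is the derivative in the direction $v_k=\E B_0Z_k=r(k-1)-r(k)$. Since $\partial_vA_0=0$,
\[\big|\E\,A_0^j(B_0^2-\sigma^2)A_k^j(B_k^2-\sigma^2)\big|\le C(v_k^2+v_{k+1}^2),\qquad j\ge0 .\]
By $(S_D)$, the sample means of $A_i^j(B_i^2-\sigma^2)$ are therefore $O_P(n^{-1/2})$. Hence $V_j(Z)=O_P(n^{-1/2})$.

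The vectors $Z$ and $\widehat Z(\gamma^*)$ are ordered in the same way. Their mean absolute difference thus equals the $L^1$ distance between their empirical distribution functions. By (\ref{var}),
\begin{equation}\label{W1}
\frac1n\sum_i|\widehat Z_i(\gamma^*)-Z_i|\le\int_\R|e_m(z)|\,dz+\frac{C\log n}n=O_P(n^{-1/2}).
\end{equation}
On $[-2\log n,2\log n]^n$ the map $V_j$ is Lipschitz with respect to the mean absolute difference, with constant $(\log n)^C$. So $\gamma^*$ satisfies (\ref{constr}) with probability tending to one. The preceding proof now applies without change. It gives (\ref{N}), (\ref{key}) and the assertion for $p\le2$.

Let $p\ge3$, and let $\gamma$ be the selected coefficient vector. We have $\partial\widehat Z_i/\partial\gamma_l=H_{l-1}(\widehat Z_i)/P_\gamma(\widehat Z_i)$. Integrating along the segment from $\gamma^*$ to $\gamma$ and using (\ref{N}) and (\ref{W1}), we get
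\[\frac1n\sum_i|\widehat Z_i(\gamma)-Z_i-\xi(Z_i)|=O_P(\delta_nn^{-c}).\]
By (\ref{constr}), $V_j(Z+\xi(Z))-V_j(Z)=O_P(\delta_nn^{-c})$, where $\xi$ acts coordinatewise. Expand this difference in $x_1,\ldots,x_m$. The terms of degree at least two are $O(N^2(\log n)^C)$. The coefficients of the linear terms are polynomials in sample means of polynomials of $(Z_i,Z_{i+1})$, and each such mean is within $O_P(n^{-D/2})$ of its expectation. Consequently
\begin{equation}\label{Lj}
\mathcal L(f,\xi)=O_P(\delta_nn^{-c})\qquad\text{for }f(y)=y^j,\quad1\le j\le m-2,
\end{equation}
where
\[\mathcal L(f,\xi):=\operatorname{Cov}\big(f'(A_0)\{\xi(Z_0)+\xi(Z_1)\},B_0^2\big)+2\operatorname{Cov}\big(f(A_0),B_0\{\xi(Z_1)-\xi(Z_0)\}\big).\]

The polynomial $\bar\xi(y)=\E\,\xi((y+B_0)/2)$ has the same degree as $\xi$. Integration by parts in $B_0$ gives
\[\mathcal L(f,\xi)=2\sigma^4\,\E f'(A_0)\bar\xi''(A_0)+4\sigma^2\operatorname{Cov}\big(f(A_0),\bar\xi'(A_0)\big).\]
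This vanishes for affine $\xi$. For any other $\xi$ it is positive at $f=\bar\xi'$, provided that $|r(1)|<1$. Hence the left sides of (\ref{Lj}) form an injective linear function of $(x_3,\ldots,x_m)$, which depends continuously on $r(1)$.

Finally, $r(1)$ stays in a compact subset of $(-1,1)$. Indeed, if $Kk^{-D}\le1/2$, then $1\le\|Z_k-Z_0\|_2\le k\|Z_1-Z_0\|_2$, and the same holds for the sequence $(-1)^iZ_i$. Therefore $\max_{l\ge3}|x_l|=O_P(\delta_nn^{-c})$ uniformly. Now (\ref{key}) with $q=2$ and (\ref{lam}) give $\Delta_1=O_P(\delta_n(\log n)^3)$.
\end{proof}

\subsection{The lower bounds in Theorems \ref{t2} and \ref{t3}}

We look for a deformation of the Gaussian scale that cannot be detected and that compensates a change of the tail index. We write $\TV$ for the total variation distance between the laws of two random vectors. Functions act on vectors coordinatewise, and $Z^0$ is a vector of independent standard normal variables.

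Fix an integer $q\ge0$ and a small $h>0$; the constants $C$ below do not depend on $h$. Let $\Lambda_q$ be the Taylor polynomial of $\Lambda$ of degree $q$ at $z_n$. In (\ref{UPsi}) take $m=q$ and
\[\Delta_1=h\delta_nz_n^{2\lambda_q},\]
and choose $\Delta_0,x_1,\ldots,x_q$ so that $U=\Delta_1(\Lambda-\Lambda_q)$. These numbers are $O(\delta_nz_n^C)$. The polynomial $\xi$ has degree at most $q-1$, and $\xi=0$ if $q=0$.

\begin{lem}\label{two}
Let $Z=\sigma Z^0+V$ have standard normal coordinates, where $V$ is independent of $Z^0$ and $\sigma$ is bounded away from zero. Let $\pi$ be an increasing $C^1$ bijection of $\R$ such that $\pi(z)-z-\xi(z)$ and its derivative are $O(\delta_nn^{-c})$ on $[0,\log n]$. Suppose that $\TV(\pi(Z),Z')\to0$. Then for large $n$ there are $Q_0,Q_1\in\mathcal H$, with tail indices $1$ and $1+\Delta_1$, such that
\[\limsup_{n\to\infty}\TV\big(Q_0(\Phi(Z)),Q_1(\Phi(Z'))\big)\le Ch .\]
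\end{lem}

\begin{proof}
Write $y=z_n(z-z_n)$. For $z\ge0$ we have $|U(z)|\le Ch\delta_n(1+|y|)^C$. For $z\ge z_n/2$ this follows from Taylor's formula and (\ref{lam}). For $z<z_n/2$ it holds because $|\Lambda-\Lambda_q|\le Cz_n^2$ and $|y|\ge z_n^2/2$. Given $Z_1>z$, the $k$th moment of $z_n(Z_1-z)$ is $O(1)$ in the first range and $O(z_n^k)=O(|y|^k)$ in the second. By (\ref{cond}), $\Psi$ and $\Psi'/z_n$ obey a bound of the same form as $U$.

Let $Q_1$ be the Pareto quantile function with $\log Q_1(1-e^{-t})=(1+\Delta_1)t+\Delta_0$, and put
\[\widetilde\Psi(z):=\log Q_1(\Phi(\pi(z)))-\Lambda(z)=(1+\Delta_1)\Lambda(\pi(z))+\Delta_0-\Lambda(z).\]
By Taylor's formula, $\widetilde\Psi-\Psi$ and its derivative are $O(\delta_nn^{-c})$ on $[0,\log n]$. Thus, for large $n$,
\begin{equation}\label{Pt}
|\widetilde\Psi|+|\widetilde\Psi'|/z_n\le Ch\delta_n(1+|y|)^C\qquad\text{on }[0,\log n].
\end{equation}

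Let $\chi$ be a $C^1$ function with values in $[0,1]$ that vanishes outside $[z_n,\log n]$, equals $1$ on $[z_n+1/z_n,\log n-1]$, and satisfies $|\chi'|\le2z_n$. Put $\omega=\Lambda^{-1}(\Lambda+\widetilde\Psi)-z$ on $[z_n,\log n]$ and $w=\chi\omega$. We have $|\omega|\le C|\widetilde\Psi|/z_n$ and $1+\omega'=(\Lambda'+\widetilde\Psi')/\Lambda'(z+\omega)$. Hence
\begin{equation}\label{w}
|w|+|w'|\le Ch\delta_n(1+|y|)^C\,1\{z_n\le z\le\log n\}.
\end{equation}
In particular $|w'|\le1/2$ for large $n$.

Define $Q_0$ by
\begin{equation}\label{Q0}
Q_0\big(\Phi(z+w(z))\big)=Q_1\big(\Phi(\pi(z))\big)
\end{equation}
for $z\le z_n+1/z_n$, and by $Q_0(1-s)=1/s$ at all larger arguments. Then $Q_0$ is continuous and strictly increasing, and (\ref{Q0}) holds for all $z\le\log n-1$. At $t=\Lambda(z+w(z))$, with $0\le z\le z_n+1/z_n$, we have
\[|\log Q_0(1-e^{-t})-t|\le|\widetilde\Psi(z)|\le Che^{-\beta t}.\]
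The last step uses (\ref{Pt}), $\delta_n=e^{-\beta t_n}$ and the inequality $t_n-\Lambda(z)\ge|y|/2$ for $0\le z\le z_n$. Since $M\ge2$, condition (\ref{hall}) involves only $z\ge0$. So $Q_0\in\mathcal H$ if $h$ is small, and clearly $Q_1\in\mathcal H$.

For $Y\sim N(v,\sigma^2)$, the Kullback--Leibler divergence of the law of $Y+w(Y)$ from that of $Y$ equals
\[\E\Big(\frac{(Y-v)w(Y)}{\sigma^2}+\frac{w(Y)^2}{2\sigma^2}-\log(1+w'(Y))\Big)\le\E\Big(w'(Y)^2+\frac{w(Y)^2}{2\sigma^2}\Big),\]
where we integrated by parts. Condition on $V$ and use (\ref{w}). The divergence of $Z+w(Z)$ from $Z$ is then at most $Ch^2\delta_n^2\,n\bPhi(z_n)=Ch^2$. By Pinsker's inequality, $\TV(Z+w(Z),Z)\le Ch$. Since $\Prob(\max_iZ_i>\log n-1)\to0$, the assertion follows from (\ref{Q0}).
\end{proof}

Suppose that the laws of $Z$ and $Z'$ in Lemma \ref{two} are Gaussian laws of the model, or mixtures of such laws. Under one of the two hypotheses, any estimator has error at least $\Delta_1/2$ with probability at least $(1-Ch)/2-o(1)$. For small $h$ this proves the lower bound of order $\delta_n(\log n)^{\lambda_q}$. It remains to construct $Z$, $Z'$ and $\pi$. If $p=0$, take $q=0$, $Z=Z'=Z^0$ and $\pi(z)=z$ in both theorems. Below we assume $p\ge1$.

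\begin{proof}[\bf Proof of Theorem \ref{t2}, lower bound.]
Take $q=p$ and $\varrho=n^{-D}$, and fix an integer $L>2/D$. Let $W_1,\ldots,W_L$ be standard normal and let $b_1,\ldots,b_n$ be uniform on $\{1,\ldots,L\}$, all independent of each other and of $Z^0$. Put
\[Z_i=Z_i'=\sqrt{1-\varrho}\,Z_i^0+\sqrt\varrho\,W_{b_i}.\]
Given the $b_i$, this vector is Gaussian and satisfies $(C_D)$. Given the $W_k$, its coordinates are independent. By Mehler's formula their density is $\sum_{l\ge0}u_lf_l$, where
\[f_l:=\varrho^{l/2}H_l\varphi/l!,\qquad u_l:=L^{-1}\sum_{k=1}^LH_l(W_k).\]
Write $u=(u_1,\ldots,u_L)$ and $F_u=f_0+\sum_{l=1}^Lu_lf_l$. The omitted part of the series has expected $L^1$ norm $O(\varrho^{(L+1)/2})=o(1/n)$. Let $\bar F_u$ be the positive part of $F_u$, normalized to integrate to one. Every probability density $f$ satisfies $\|f-\bar F_u\|_1\le2\|f-F_u\|_1$. So the law of $Z$ is within $o(1)$, in total variation, of the mixture $\E\bar F_u^{\otimes n}$.

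Let $\chi_0$ be smooth, compactly supported and equal to $1$ on $[-2,2]$. Let $\pi$ be the time one map of the flow of the vector field $\xi(z)\chi_0(z/\log n)$. It satisfies the approximation condition of Lemma \ref{two}, because the coefficients of $\xi$ are $O(\delta_nz_n^C)$. Transport of signed densities along this flow is a group of isometries of $L^1$, with generator $\mathcal Af=-(\xi\chi_0(\cdot/\log n)f)'$. Writing $\pi_\#f$ for the image of $f$ under $\pi$, Taylor's formula gives
\[\Big\|\pi_\#f_l-\sum_{i=0}^L\mathcal A^if_l/i!\Big\|_1\le\|\mathcal A^{L+1}f_l\|_1,\qquad0\le l\le L .\]
In these terms $\mathcal A$ may be replaced by $\mathcal A_0f=-(\xi f)'$, with an $L^1$ error $O(n^{-2})$.

Since $pD<\nu$, the coefficients of $\xi$ are $o(\varrho^{p/2})$. Thus $\|\mathcal A_0^{L+1}f_l\|_1=o(1/n)$. Moreover, $\mathcal A_0f_l$ has integral zero and equals $\varphi$ times a polynomial of degree at most $l+p$ with coefficients $o(\varrho^{(l+p)/2})$. Therefore
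\[\mathcal A_0f_l=\sum_{j=1}^{l+p}o(1)\,f_j .\]
Also $\|f_j\|_1=o(1/n)$ for $j>L$. It follows that
\[\|\pi_\#F_u-F_{\mathcal T_nu}\|_1=(1+|u|)\,o(1/n),\]
where the $\mathcal T_n$ are nonrandom affine maps of $\R^L$ tending to the identity. So the law of $\pi(Z)$ is within $o(1)$ of $\E\bar F_{\mathcal T_nu}^{\otimes n}$.

The Jacobian of $(W_1,\ldots,W_L)\mapsto u$ is a nonzero multiple of the Vandermonde determinant. Hence $u$ has a Lebesgue density, which does not depend on $n$. This implies $\TV(\mathcal T_nu,u)\to0$, and so $\TV(\pi(Z),Z')\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}, lower bound.]
Take $q=\min(p,2)$ and let $Z$ be fractional noise. By \citet{Hosking}, its correlation function is $r(k)=\prod_{j=1}^k(1-D/(j-d))$, which is decreasing and at most $k^{-D}$. Its spectral density at frequency $x\in[-\pi,\pi]$ is at least $c|x|^{D-1}$. In particular this density is bounded away from zero, so $Z$ has the form required in Lemma \ref{two}.

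Let $\Sigma$ be the covariance matrix of $Z$. Let $v$ be a finitely supported sequence with Fourier series $\hat v$, and put $v_{[n]}=(v_1,\ldots,v_n)'$. The Cauchy--Schwarz inequality and the bound $|x|^{1-D}\le n^{D-1}(1+n^2x^2)$ give
\begin{align*}
v_{[n]}'\Sigma^{-1}v_{[n]}=\sup_{a\ne0}\frac{(a'v_{[n]})^2}{a'\Sigma a}&\le C\int|\hat v(x)|^2|x|^{1-D}dx\\
&\le Cn^{D-1}\sum_k\big(v_k^2+n^2(v_{k+1}-v_k)^2\big).
\end{align*}
Let $\widetilde Z$ be an independent centered stationary Gaussian sequence with covariance function $e^{-k^2/n^2}$. Multiply the constant sequence $\mathbf 1$ and the sequence $\widetilde Z$ by the trapezoid that equals $1$ on $[0,n]$ and vanishes outside $[-n,2n]$. The last inequality then yields
\begin{equation}\label{CM}
\mathbf 1_{[n]}'\Sigma^{-1}\mathbf 1_{[n]}\le Cn^D,\qquad\E\,\widetilde Z_{[n]}'\Sigma^{-1}\widetilde Z_{[n]}\le Cn^D .
\end{equation}

Put $\pi(z)=z+\xi(z)=(1+x_2)z+x_1$. Here $x_2=0$ if $q=1$, and $x_2=-\Delta_1\Lambda''(z_n)/2<0$ if $q=2$. Let $\varrho=1-(1+x_2)^2\ge0$ and
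\[Z'=(1+x_2)Z+\sqrt\varrho\,\widetilde Z .\]
Since $qD<\nu$, both $x_1^2$ and $\varrho$ are $o(n^{-D})$. The correlation function $(1-\varrho)r(k)+\varrho e^{-k^2/n^2}$ of $Z'$ decreases from $1$ to $0$ and is at most $2k^{-D}$. So both $Z$ and $Z'$ satisfy $(S_D)$. By (\ref{CM}) and convexity, the Kullback--Leibler divergences of $\pi(Z)$ and of $Z'$ from $(1+x_2)Z$ are at most $Cx_1^2n^D$ and $C\varrho n^D$, respectively. Hence $\TV(\pi(Z),Z')\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

(i) The function $\Lambda''/\Lambda'=\Lambda'-z$ is decreasing and asymptotic to $1/z$. Let $u=hn^{-D/2}$ with a small $h>0$. For $z\le2\sqrt{\log n}$ we then have $\Lambda'(z+u)\ge(1+\eta)\Lambda'(z)$, where $\eta=cu/\sqrt{\log n}$.

Since $\log X_i=\alpha\Lambda(Z_i)$, replacing $Z$ by $Z+u\mathbf 1$ multiplies every log-spacing, and hence $\widetilde\alpha_n$, by at least $1+\eta$. This holds on the event $\max_iZ_i\le2\sqrt{\log n}$, whose probability tends to one. On that event the two values of $\widetilde\alpha_n$ cannot both be closer than $\alpha\eta/3$ to $\alpha$. By (\ref{CM}), $\TV(Z+u\mathbf 1,Z)\le Ch$. Therefore
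\[2\,\Prob(|\widetilde\alpha_n-\alpha|\ge\alpha\eta/3)\ge1-Ch-o(1),\]
which proves (i).

(ii) Let $T=Dt_n$ and $\Delta=he^{-\beta T}$. Put $\log Q_0(1-e^{-t})=t$ and $\log Q_1(1-e^{-t})=t-\Delta(t-T)_+$. For small $h$ and large $n$ both belong to $\mathcal H$, with tail indices $1$ and $1-\Delta$. The density of the second law with respect to the first is $1+g$, where $|g|\le1$ and
\[|g(e^t)|\le2\Delta(1+t-T)\,1\{t\ge T\}.\]
Under $Q_0$ we thus have $\E g^2\le C\Delta^2e^{-T}=Ch^2n^{-D}$.

Toss a fair coin and, according to the outcome, draw an independent sample with density $1+g$ or with density $1-g$. The resulting vector has marginal quantile function $Q_0$. Its pairs have density $1+g\otimes g$, so their maximal correlation is $\E g^2\le n^{-D}$. Its law is within total variation distance $1/2$ of that of an independent sample from $Q_1$. Under one of these two laws, any estimator has error at least $\Delta/2$ with probability at least $1/4$. \qed

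\end{document}
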